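# ON TREATING THE THRESHOLDS AS KNOWN IN SEGMENTED MULTIVARIATE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Standard errors in segmented regression are usually computed as if the least squares thresholds were the true ones. We ask when the coefficient estimates justify this, given the number of thresholds and independent errors that are independent of the design. For a fixed number $p$ of regressors, let the design be stationary, ergodic, square integrable and nondegenerate on both sides of each threshold. Then the thresholds may be treated as known if and only if none of them is an atom of the partitioning variable on which the adjacent regressions agree. For i.i.d. sub-Gaussian designs with $p=o(n)$, the answer depends on the order of contact $\nu$ of adjacent regressions. Jumps impose no further restriction on $p$. For $\nu\ge1$, it suffices that $p=o(n^{3/(2\nu+2)})$ when the segments have equal error variances, and that $p=o(n^{1/(\nu+1)})$ otherwise. These conditions are also necessary for one threshold, under regularity conditions, when the gap between the regressions depends only on the partitioning variable. No rate of growth of $p$ is safe for all designs. For finite $\nu$, discarding the observations near the estimated thresholds restores the full range $p=o(n)$.

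*Key words and phrases:* Curse of dimensionality, ergodic design, many regressors, oracle property, order of contact, segmented multivariate regression.

## 1. Introduction

A regression relationship often changes form when one explanatory variable, such as temperature or age, passes a critical value. Liu, Wu and Zidek (1997), hereafter LWZ, choose such thresholds by least squares and fit a separate linear regression in each segment. Much of the method's appeal comes from their Theorem 4.3 and the comments after it, according to which the coefficients may be analysed as though the thresholds had been given. We call this the *oracle property*.

Two features of that paper lead one to ask how far the property extends. First, it is asserted whether or not the regression jumps, in a model that includes polynomial pieces with very smooth joins. Its proof, through their Lemma 5.5, needs thresholds that converge faster than $n^{-1/2}$, and so does not reach those cases. Second, the method is offered as a way around the curse of dimensionality, although the theory keeps the number $p$ of regressors fixed. With known thresholds, contrasts of the coefficients are asymptotically normal once the leverages tend to zero (Huber (1973)), which for well-behaved designs requires only $p=o(n)$. For which designs, and for how many regressors, may estimated thresholds be treated as known?

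For fixed $p$, the property has been established one type of threshold at a time. Chan (1993), Bai and Perron (1998) and Hansen (2000) treat fixed or shrinking jumps. The closest work is that of Hidalgo, Lee and Seo (2019), who treat one kink fitted without a continuity constraint. They show that the threshold estimate converges at the rate $n^{-1/3}$, rather than the rate $n^{-1/2}$ stated by LWZ, and that the oracle property nevertheless holds. They assume a mixing rate, fourth moments and a positive continuous density. Unlike us, they allow lagged responses. When continuity is imposed on the fit, as in Feder (1975), the property does not hold.

For growing $p$, Lee, Seo and Shin (2016) and Li and Yan (2024) study Lasso methods under sparsity. Cho and Li (2025) and Arpino and Venkataramanan (2026) locate jumps without sparsity, by methods other than the one considered here. We know of no result that determines when the least squares coefficients keep the oracle property.

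Our model is
$$Y_t=\mathbf x_t'\beta_j+\sigma_j\epsilon_t\quad\text{if } z_t\in(\tau_{j-1},\tau_j],\qquad j=1,\dots,l+1,\quad t=1,\dots,n,\tag{1.1}$$
where $-\infty=\tau_0<\tau_1<\dots<\tau_{l+1}=\infty$. The vector $\mathbf x_t\in\mathbb R^p$ has first coordinate 1, and the partitioning variable $z_t$ is another of its coordinates. The $\epsilon_t$ are i.i.d. with mean 0 and variance 1, and are independent of the design. We assume $\sigma_j>0$ and $\delta_j:=\beta_{j+1}-\beta_j\ne0$, and we take $l$ as given.

Our answer has four parts, under the assumptions of Section 4.

(i) For fixed $p$ there is exactly one obstruction, an atom at a threshold on which the two regressions agree. No density, mixing rate, jump or smoothness is needed, and second moments suffice.

(ii) For growing $p$ the property holds below a critical dimension. For a broken line this dimension is $n^{3/4}$ with equal variances and $n^{1/2}$ with unequal variances. A trimmed refit removes the restriction.

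(iii) For one threshold, with a gap between the regressions that is a function of $z$, the critical dimension is exact. We find the limit law of the extra error, and beyond the critical dimension even $\sqrt n$-consistency of a single contrast is lost.

(iv) For every $p\to\infty$ with $p=o(n)$, the property fails for some design without atoms.

Section 2 defines the estimates and Section 3 gives examples. The theorems are stated in Section 4 and proved in Section 5.

## 2. The Estimation Procedure

Let $X$ be the $n\times p$ design matrix. For $I\subset\{1,\dots,n\}$, let $X(I)$ be $X$ with the rows outside $I$ replaced by zero, and put
$$A(I)=X(I)'X(I),\qquad H(I)=X(I)A(I)^-X(I)'.$$
The least squares coefficient on $I$ is $A(I)^-X(I)'\mathbf Y$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

As in LWZ, $\hat\tau_1<\dots<\hat\tau_l$ are chosen from $\{z_1,\dots,z_n\}$ to minimize the total residual sum of squares $S$ of the $l+1$ separate regressions. Let $\hat\beta_j$ be the coefficient on $\{t:\hat\tau_{j-1}<z_t\le\hat\tau_j\}$, where $\hat\tau_0=-\infty$ and $\hat\tau_{l+1}=\infty$. Let $\beta_j^*$ be the coefficient on the true $j$th segment. The *oracle property* is the statement that
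$$\sqrt n\,a'(\hat\beta_j-\beta_j^*)\xrightarrow{p}0\tag{2.1}$$
for every $j$ and every nonrandom sequence of unit vectors $a=a_n\in\mathbb R^p$.

We also consider the *trimmed estimate* $\check\beta_j$, the coefficient on
$$\{t:\hat\tau_{j-1}+\eta_n<z_t\le\hat\tau_j-\eta_n\},\qquad \eta_n=1/\ln(n/p).\tag{2.2}$$
Deleting observations near the thresholds goes back to Feder (1975), who used it as a device of proof.

The following heuristic explains the role of $p$. Suppose adjacent regressions differ by about $|y|^\nu$ at distance $y$ from their threshold. Misplacing the threshold by $u$ then adds about $nu^{2\nu+1}$ to $S$. It also moves $nu$ observations, each of leverage about $p/n$, from one regression to the other. This changes the amount of noise absorbed by the fit by a random term of order $\sqrt{pu}$ and, if the variances differ, by a systematic term of order $pu$. Balancing these terms determines $u$. The misallocated observations then shift the coefficients by about $u^{\nu+1}$, which must be compared with $n^{-1/2}$.

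Both noise terms have relatives elsewhere. High-dimensional quadratic noise appears in the dating of common breaks in panels (Bai (2010)), and a bias of order $p/n$ appears in two-step estimation (Cattaneo, Jansson and Ma (2019)).

## 3. Examples

The statements in this section are special cases of the theorems in Section 4. Let $z$ be uniform on $(-1,1)$, with one threshold at 0. Let $\mathbf w$ be a standard normal vector independent of $z$, whose dimension grows with $n$ subject to $p=o(n)$. Consider three models:

(a) $\mathbf x'=(1,z,\mathbf w')$ and $\mathbf x'\delta_1=1$, a jump;

(b) $\mathbf x'=(1,z,\mathbf w')$ and $\mathbf x'\delta_1=z$, a broken line;

(c) $\mathbf x'=(1,z,z^2,z^3,\mathbf w')$ and $\mathbf x'\delta_1=z^3$, a cubic spline.

Table 3.1. Necessary and sufficient conditions for the oracle property.

| Model | $\sigma_1=\sigma_2$ | $\sigma_1\ne\sigma_2$ |
|---|---|---|
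| (a) | always holds | always holds |
| (b) | $p=o(n^{3/4})$ | $p=o(n^{1/2})$ |
| (c) | $p=o(n^{3/8})$ | $p=o(n^{1/4})$ |

In Model (b), suppose $p/n^{1/3}\to\infty$. If $\sigma_1=\sigma_2=1$, then
$$(n^2/p)^{1/5}\,\hat\tau_1\xrightarrow{d}288^{1/5}\arg\max_y\{B(y)-|y|^3\},$$
where $B$ is a standard two-sided Brownian motion. If $\sigma_1^2=1$ and $\sigma_2^2=2$, then $\hat\tau_1/\sqrt{2p/n}\to1$ in probability, so the estimate is drawn into the noisier segment. In both cases the estimated change of slope equals its oracle value minus $3\hat\tau_1^2\{1+o_p(1)\}$, up to $o_p(n^{-1/2})$. Thus the leading extra error flattens the kink, on whichever side the threshold is misplaced.

## 4. Asymptotic Properties of the Coefficient Estimates

Put $\Sigma_j=E\{\mathbf x\mathbf x'\mathbf 1_{(\tau_{j-1}<z\le\tau_j)}\}$. We begin with fixed $p$ and fixed parameters.

**Assumption 4.1.** The sequence $\{\mathbf x_t\}$ is strictly stationary and ergodic, with $E\|\mathbf x\|^2<\infty$. For every $\eta>0$ and $j\le l$, the matrices
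$$E\{\mathbf x\mathbf x'\mathbf 1_{(\tau_j-\eta<z<\tau_j)}\},\qquad E\{\mathbf x\mathbf x'\mathbf 1_{(\tau_j<z<\tau_j+\eta)}\}\tag{4.1}$$
are positive definite.

Call $\tau_j$ a *neutral atom* if $P(z=\tau_j)>0$ and $\mathbf x'\delta_j=0$ almost surely on $\{z=\tau_j\}$.

**Theorem 4.1.** *Under Assumption* 4.1, *the oracle property holds if and only if no threshold is a neutral atom. When it holds,* $\sqrt n(\hat\beta_j-\beta_j)\xrightarrow{d}N(0,\sigma_j^2\Sigma_j^{-1})$. *In either case, the values of $S$ at the estimated and the true thresholds differ by* $O_p(1)$.

**Remark.** Suppose the errors have a common variance and satisfy LWZ's local exponential bound, $Ee^{u\epsilon}\le e^{cu^2}$ for small $|u|$. Their Theorem 4.1 then shows that their criterion selects $l$ correctly with probability tending to one, given an upper bound on $l$. Our theorem therefore applies to their complete procedure, at continuous and discontinuous thresholds alike.

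We now let $p$, the $\beta_j$ and the law of $\mathbf x$ depend on $n$. We keep fixed $l$, the $\tau_j$, the $\sigma_j$ and the laws of $z$ and $\epsilon$. Constants and neighbourhoods in the assumptions do not depend on $n$.

**Assumption 4.2.** The $\mathbf x_t$ are i.i.d., $p=o(n)$, and $\epsilon$ has moments of all orders. In addition:

(i) $z$ has a continuous distribution, with a positive continuous density near each threshold;

(ii) for some $K$ and all unit vectors $a$, $E\exp\{(a'\mathbf x)^2/K\}\le2$, and the same holds conditionally on $z=y$ for all $y$ near the thresholds;

(iii) the $\|\delta_j\|$ and, for each $\eta>0$, the smallest eigenvalues of (4.1) are bounded away from zero.

We say that the *contact has order at most* $\nu$ if, for some $c>0$,
$$P(|\mathbf x'\delta_j|\ge c|y|^\nu\mid z=\tau_j+y)\ge c,\qquad 0<|y|\le c,\quad j\le l.\tag{4.2}$$
For $\nu=0$ this is LWZ's jump condition, their Assumption 4.2′. In that case put $u_n=1/n$ and $\bar p_n=n$. For $\nu\ge1$ put
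$$\begin{aligned}
u_n&=\max\{n^{-1/(2\nu+1)},(p/n^2)^{1/(4\nu+1)}\},&\bar p_n&=n^{3/(2\nu+2)}&&\text{if all the }\sigma_j\text{ are equal},\\
u_n&=\max\{n^{-1/(2\nu+1)},(p/n)^{1/(2\nu)}\},&\bar p_n&=n^{1/(\nu+1)}&&\text{otherwise}.
\end{aligned}\tag{4.3}$$
For $\nu\ge1$, the quantity $\sqrt n\,u_n^{\nu+1}$ tends to zero, or to infinity, exactly when $p/\bar p_n$ does.

**Theorem 4.2.** *Suppose Assumption* 4.2 *and* (4.2) *hold, with $\nu=0$ or $\nu\ge1$. Then:*

(i) $\hat\tau_j-\tau_j=O_p(u_n)$ *for every* $j\le l$;

(ii) *the oracle property holds if* $p=o(\bar p_n)$;

(iii) *the trimmed estimates $\check\beta_j$ satisfy* (2.1) *with no further restriction on* $p$.

To show that $\bar p_n$ is exact, we specialize to one threshold $\tau$. Let $f$ be the density of $z$ at $\tau$.

**Assumption 4.3.** We have $l=1$ and $p\to\infty$. For $z$ near $\tau$, $\mathbf x'\delta_1=g(z-\tau)$, where $g$ is a fixed continuous function. The matrix $M(y)=E(\mathbf x\mathbf x'\mid z=y)$ is continuous at $\tau$ in operator norm, uniformly in $n$. Finally, $p^{-1}\operatorname{tr}\{\Sigma_j^{-1}M(\tau)\}\to\lambda_j>0$ for $j=1,2$.

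Write $\bar{\mathbf x}=E(\mathbf x\mid z=\tau)$ for the first column of $M(\tau)$. In Section 3, $f=1/2$ and $\lambda_1=\lambda_2=2$.

**Theorem 4.3.** *Suppose Assumptions* 4.2 *and* 4.3 *hold, and $|g(y)|/|y|^\nu\to\kappa\in(0,\infty)$ as $y\to0$, for some $\nu\ge1$.*

(i) *If $p/n^{1/(2\nu+1)}\to\infty$, then $(\hat\tau-\tau)/u_n\xrightarrow{d}\xi$, where*
$$\xi=\begin{cases}
\Big\{\dfrac{4(2\nu+1)^2\sigma^4(\lambda_1+\lambda_2)}{f\kappa^4}\Big\}^{1/(4\nu+1)}\arg\max_y\{B(y)-|y|^{2\nu+1}\},&\sigma_1=\sigma_2=\sigma,\\[2mm]
\{\lambda_1(\sigma_2^2-\sigma_1^2)/\kappa^2\}^{1/(2\nu)},&\sigma_1<\sigma_2,\\[1mm]
-\{\lambda_2(\sigma_1^2-\sigma_2^2)/\kappa^2\}^{1/(2\nu)},&\sigma_1>\sigma_2.
\end{cases}\tag{4.4}$$
*Moreover, with $\Delta_1=\max(\hat\tau-\tau,0)$ and $\Delta_2=\min(\hat\tau-\tau,0)$, every nonrandom sequence of unit vectors $a$ satisfies*
$$a'(\hat\beta_j-\beta_j^*)=f\,a'\Sigma_j^{-1}\bar{\mathbf x}\int_0^{\Delta_j}g(y)\,dy+o_p(u_n^{\nu+1}+n^{-1/2}),\qquad j=1,2.\tag{4.5}$$

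(ii) *The oracle property holds if and only if $p=o(\bar p_n)$. If $p/\bar p_n\to\infty$, then $\sqrt n\max_j|a'(\hat\beta_j-\beta_j)|\to\infty$ in probability for $a=\bar{\mathbf x}/\|\bar{\mathbf x}\|$.*

The exponents in $\bar p_n$ tend to zero as the join becomes smoother. Our last result shows that the generality of Theorem 4.1 cannot be kept for any $p\to\infty$.

**Theorem 4.4.** *Let $p\to\infty$ and $p=o(n)$, and let $z$ and $\mathbf w$ be as in Section* 3. *There is a fixed continuous function $g$, vanishing only at* 0, *for which the following model satisfies Assumptions* 4.2 *and* 4.3 *but lacks the oracle property: $\mathbf x'=(1,z,g(z),\mathbf w')$, $\tau=0$, $\mathbf x'\delta_1=g(z)$, $\sigma_1=\sigma_2=1$, and normal errors.*

## 5. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $\mathbb I$ denotes an identity matrix. Relabel the observations so that $z_1\le\dots\le z_n$. The $\epsilon_t$ remain i.i.d. and independent of the design.

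A vector of integers $k=(k_1<\dots<k_l)$ defines segments $I_j(k)=(k_{j-1},k_j]$, where $k_0=0$ and $k_{l+1}=n$. Let $k^0$ and $\hat k$ correspond to the true and estimated thresholds. Neither separates tied values of $z$. Put
$$P_k=\sum_jH(I_j(k)),\qquad \mu=E(\mathbf Y\mid X),\qquad e=\mathbf Y-\mu,\qquad r_k=(\mathbb I-P_k)\mu.$$
Then
$$S(k)=\|e\|^2+\|r_k\|^2+2r_k'e-e'P_ke,\qquad S(\hat k)\le S(k^0)\le\|e\|^2,\tag{5.1}$$
the inequalities holding once every true segment is nonempty.

For a fixed interval $J$,
$$\Big\|n^{-1}\sum_t\mathbf x_t\mathbf x_t'\mathbf 1_{(z_t\in J)}-E\{\mathbf x\mathbf x'\mathbf 1_{(z\in J)}\}\Big\|=o_p(1).\tag{5.2}$$
Under Assumption 4.1 this is the ergodic theorem. Under Assumption 4.2 the left side is $O_p(\sqrt{p/n})$ (Vershynin (2012), Remark 5.40).

Fix $\eta>0$ so small that the *windows* $V_j=\{t:|z_t-\tau_j|\le\eta\}$ are disjoint and all local assumptions hold on them. The *core* $\mathcal C_j$ is the part of $I_j(k^0)$ outside the windows. As $\eta\to0$, $\|E\{\mathbf x\mathbf x'\mathbf 1_{(0<|z-\tau_j|\le\eta)}\}\|\to0$ uniformly in $n$. So for small $\eta$, by (5.2), the event
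$$G=\{A(\mathcal C_j)\ge cn\mathbb I\ \text{ for all }j,\quad \|X'X\|\le Cn\}$$
has probability tending to one. We work on $G$.

Let $\mathcal K$ be the set of $k$ such that $\mathcal C_j\subset I_j(k)$ for all $j$.

**Lemma 5.1.** *Under Assumption* 4.1 *or* 4.2, *$\hat\tau_j\xrightarrow{p}\tau_j$ for each $j$, and hence $P(\hat k\in\mathcal K)\to1$.*

**Proof.** Let $\tilde P_k$ project onto the span of $\mu$ and the range of $P_k$. Its rank is at most $(l+1)p+1$. For bounded errors, Hoeffding's inequality and a union bound over $1/2$-nets of at most $n^l$ unit spheres give $\max_k\|\tilde P_ke\|^2=O_p(p+\ln n)$. A general $\epsilon_t$ is the sum of a bounded centred variable and one with arbitrarily small second moment. Hence $\max_k\|\tilde P_ke\|^2=o_p(n)$.

Since $|r_k'e|\le\|r_k\|\|\tilde P_ke\|$ and $e'P_ke\le\|\tilde P_ke\|^2$, (5.1) gives $\|r_{\hat k}\|^2=o_p(n)$. Now fix $\eta'>0$. If no estimated threshold is within $\eta'$ of $\tau_j$, then one coefficient vector is fitted on both sides of $\tau_j$. By (4.1) and (5.2), outside an event of vanishing probability this forces
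$$\|r_{\hat k}\|^2\ge cn\min_b(\|b-\beta_j\|^2+\|b-\beta_{j+1}\|^2)=cn\|\delta_j\|^2/2.$$
The lemma follows. ∎

For $k,h\in\mathcal K$, let $W(k,h)$ be the set of observations that $k$ and $h$ allocate differently. Let $\mathbf d_k$ be the vector with entries $\mu_t-\mathbf x_t'\beta_j$ for $t\in I_j(k)$, so that $r_k=(\mathbb I-P_k)\mathbf d_k$. Define
$$m(k,h)=|W(k,h)|,\qquad \Lambda(k,h)=\frac1n\sum_{t\in W(k,h)}\|\mathbf x_t\|^2,$$
$$D(k,h)=\|\mathbf d_k-\mathbf d_h\|^2=\sum_j\ \sum_{t\in W(k,h)\cap V_j}(\mathbf x_t'\delta_j)^2.$$
We omit the second argument when it is $k^0$. Finally, write
$$e'(P_k-P_{k^0})e=\gamma(k)+Q(k),$$
where $\gamma(k)$ is the conditional mean of the left side given $X$.

**Lemma 5.2.** *On $G$, for $k,h\in\mathcal K$:*

(i) $cD(k)\le\|r_k\|^2\le D(k)$;

(ii) $\|P_k-P_h\|_F^2\le C\Lambda(k,h)$;

(iii) $|\gamma(k)|\le C\Lambda(k)$, *and $\gamma(k)=0$ if all the $\sigma_j$ are equal.*

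**Proof.** (i) The upper bound is clear. Let $\mathbf d$ be the restriction of $\mathbf d_k$ to $I=I_j(k)$. It vanishes on $\mathcal C_j$, so for every $b$,
$$\|X(I)b\|\le C\|X(\mathcal C_j)b\|\le C\|\mathbf d-X(I)b\|.$$
Hence $\|\mathbf d\|\le(1+C)\|\mathbf d-X(I)b\|$. Minimize over $b$, square, and sum over $j$.

(ii) For $\mathcal C_j\subset I\subset J$ we have $\operatorname{tr}\{H(I)H(J)\}=\operatorname{tr}\{A(J)^{-1}A(I)\}$. Therefore
$$\|H(J)-H(I)\|_F^2=2\sum_{t\in J\setminus I}\mathbf x_t'A(J)^{-1}\mathbf x_t.\tag{5.3}$$
Apply this with $I=I_j(k)\cap I_j(h)$ and with $J$ each of the two segments.

(iii) Since $\operatorname{tr}H(I_j(k))=p$,
$$\gamma(k)=\sum_j\ \sum_{t\in I_j(k)\cap W(k)}(\operatorname{Var}(e_t\mid X)-\sigma_j^2)\,\mathbf x_t'A(I_j(k))^{-1}\mathbf x_t.\tag{5.4}$$
Both assertions follow. ∎

**Proof of Theorem 4.1.** Put $U_j(k)=n^{-1/2}X(I_j(k))'e$. Given $X$, both $U_j(k)-U_j(k^0)$ and $\mathbf d_k'e$ are sums of at most $l$ partial sums of independent centred variables, each starting at a true threshold. Doob's inequality gives, for $b>0$,
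$$E\Big\{\max_{\Lambda(k)\le b}\|U_j(k)-U_j(k^0)\|^2\,\Big|\,X\Big\}\le Cb,\qquad E\Big\{\max_{D(k)\le b}(\mathbf d_k'e)^2\,\Big|\,X\Big\}\le Cb.\tag{5.5}$$
As $p$ is fixed, $\Lambda$ is bounded on $G$. So $\max_{\mathcal K}\|U_j(k)\|$ and $\max_{\mathcal K}\|P_ke\|$ are $O_p(1)$. Using the second bound with $b=1,2,4,\dots$ gives $|\mathbf d_k'e|\le O_p(1)\{1+D(k)\}^{3/4}$ uniformly on $\mathcal K$.

Since $r_k'e=\mathbf d_k'e-\mathbf d_k'P_ke$, (5.1) and Lemma 5.2(i) yield
$$0\ge S(\hat k)-\|e\|^2\ge cD(\hat k)-O_p(1)\{1+D(\hat k)\}^{3/4}.$$
Thus $D(\hat k)=O_p(1)$ and $S(k^0)-S(\hat k)=O_p(1)$.

Suppose a threshold is an atom that is not neutral. Misallocating it would make $D(\hat k)$ of order $n$, by the ergodic theorem, so it is allocated correctly with probability tending to one. At neutral atoms $\mathbf d_{\hat k}$ vanishes. The remaining members of $W(\hat k)$ contribute $o_p(1)$ to $\Lambda(\hat k)$, by Lemma 5.1 and (5.2). The Cauchy–Schwarz inequality now gives $X(I_j(\hat k))'\mathbf d_{\hat k}=o_p(\sqrt n)$. Consequently
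$$\sqrt n(\hat\beta_j-\beta_j)=nA(I_j(\hat k))^{-1}U_j(\hat k)+o_p(1),\tag{5.6}$$
$$\|e\|^2-S(\hat k)=-D(\hat k)-2\mathbf d_{\hat k}'e+\sum_iU_i(\hat k)'\sqrt n(\hat\beta_i-\beta_i)+o_p(1).\tag{5.7}$$

*Sufficiency.* Without neutral atoms, $\Lambda(\hat k)=o_p(1)$. By (5.5) and (5.6), both $\sqrt n(\hat\beta_j-\beta_j)$ and $\sqrt n(\beta_j^*-\beta_j)$ equal $\Sigma_j^{-1}U_j(k^0)+o_p(1)$. Since $\max_t\|\mathbf x_t\|^2/n\to0$ almost surely, Lindeberg's theorem gives the normal limit.

*Necessity.* Let $\tau_j$ be a neutral atom, and suppose the oracle property holds. Put $\zeta=n^{-1/2}X(\mathcal C_j)'e$ and
$$\Xi=\max_{k\in\mathcal K}\Big[\{-D(k)-2\mathbf d_k'e\}_++\|U_j(k)-\zeta\|+\sum_{i\ne j}\|U_i(k)\|\Big].$$
Then $\Xi=O_p(1)$. It involves no error from $\mathcal C_j$, so it is independent of $\zeta$ given $X$. By (5.7) and the oracle property,
$$\|e\|^2-S(\hat k)\le\zeta'\Sigma_j^{-1}\zeta+C\Xi(1+\Xi+\|\zeta\|)+o_p(1).$$

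Let $k^1$ be $k^0$ with the atom moved to segment $j+1$. This is an admissible competitor, and $\mathbf d_{k^1}=0$. With $\tilde\Sigma=E\{\mathbf x\mathbf x'\mathbf 1_{(\tau_{j-1}<z<\tau_j)}\}$,
$$\|e\|^2-S(k^1)\ge\zeta'\tilde\Sigma^{-1}\zeta-C\Xi\|\zeta\|-o_p(1).$$
Since $S(\hat k)\le S(k^1)$, we obtain
$$\zeta'(\tilde\Sigma^{-1}-\Sigma_j^{-1})\zeta\le C\Xi(1+\Xi+\|\zeta\|)+o_p(1).\tag{5.8}$$

The matrix on the left is positive semidefinite, and it is nonzero because $\mathbf x$ contains an intercept. Choose $b$ with $P(\Xi\le b)\ge1/2$ for large $n$. The left side of (5.8) exceeds $Cb(1+b+\|\zeta\|)+1$ on a nonempty open set of values of $\zeta$. Given $X$, $\zeta$ has a nondegenerate normal limit. By conditional independence, (5.8) therefore fails with probability bounded away from zero, a contradiction. ∎

From now on Assumption 4.2 is in force. Given $z_1,\dots,z_n$, the rows of $X$ are independent. If $W$ is a subset of the windows determined by the $z_t$, then $\exp\{a'A(W)a/K\}$ has conditional mean at most $2^{|W|}$ for each unit vector $a$. A union bound over a net of the sphere gives the first of the following bounds, and the same argument for single rows gives the second:
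$$\|A(W)\|=O_p(|W|+p),\qquad\max_t\|\mathbf x_t\|^2=O_p(p+\ln n).\tag{5.9}$$

Let $\|\cdot\|_q$ denote the $L^q$ norm, with $q=16l$. Whittle's (1960) inequalities state that, given $X$, for any vector $v$ and matrix $L$ determined by $X$,
$$\|v'e\|_q\le C\|v\|,\qquad\|e'Le-E(e'Le\mid X)\|_q\le C\|L\|_F.\tag{5.10}$$

**Lemma 5.3.** *Let $\rho(k,h)=\sum_{t\in W(k,h)}w_t$, with weights $w_t\ge0$. Suppose that for all $k,h$ in some $\mathcal S\subset\mathcal K$ we have $\rho(k,h)\le1$ and $\|Z(k)-Z(h)\|_q\le b\,\rho(k,h)^{1/8}$. Then $\|\max_{k,h\in\mathcal S}|Z(k)-Z(h)|\|_q\le Cb$, where $C$ depends only on $l$.*

**Proof.** The map $k\mapsto(\sum_{t\le k_j}w_t)_{j\le l}$ carries $\rho$ to the $\ell_1$ distance on $\mathbb R^l$. So $\mathcal S$ is covered by $N(y)\le Cy^{-8l}$ balls of $\rho^{1/8}$-radius $y$. The chaining bound $Cb\int_0^1N(y)^{1/q}dy$ (van der Vaart and Wellner (1996), Corollary 2.2.5) gives the result. ∎

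**Lemma 5.4.** (i) *For $b_1,b_2>0$, let $\mathcal S=\{k\in\mathcal K:D(k)\le b_1,\ \Lambda(k)\le b_2\}$. On $G$, given $X$,*
$$\big\|\max_{\mathcal S}|r_k'e|\big\|_q\le C\sqrt{b_1}\,(1+b_2^{1/8}),\qquad\big\|\max_{\mathcal S}|Q(k)|\big\|_q\le C\sqrt{b_2}.$$

(ii) *For any nonrandom $s=s_n\ge1$,*
$$D(\hat k)\le O_p(s)+\Lambda(\hat k)/s+C|\gamma(\hat k)|.$$

**Proof.** (i) Take $\rho=D/(4b_1)+\Lambda/(4b_2)$, which is at most 1 on $\mathcal S\times\mathcal S$. By Lemma 5.2(ii), $\|P_k-P_h\|_F\le C\sqrt{b_2\rho}$. Also $\|P_k-P_h\|\le1$, so $\|P_k-P_h\|\le C(b_2\rho)^{1/8}$. Hence
$$\|r_k-r_h\|\le\|\mathbf d_k-\mathbf d_h\|+\|P_k-P_h\|\,\|\mathbf d_k\|\le C\sqrt{b_1}\,(1+b_2^{1/8})\rho^{1/8}.$$
Apply (5.10) and Lemma 5.3, noting that both processes vanish at $k^0$.

(ii) Let $R(k)=1+D(k)/s+\Lambda(k)/s^2$. By (i), the maximum of $2|r_k'e|+|Q(k)|$ over $\{R(k)\le2^i\}$ has conditional mean at most $Cs2^{5i/8}$. Summing over $i$ shows that this process is at most $O_p(s)R(k)^{3/4}$, uniformly on $\mathcal K$. By (5.1) and Lemma 5.2(i),
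$$cD(\hat k)\le O_p(s)R(\hat k)^{3/4}+|\gamma(\hat k)|.$$
Young's inequality bounds the first term on the right by $O_p(s)+csR(\hat k)/2$. Rearranging gives (ii). ∎

For a nonrandom unit vector $a$, put $v(I)=X(I)A(I)^{-1}a$ and $T_j(k)=\{v(I_j(k))-v(I_j(k^0))\}'e$. If $\beta_j(k)$ denotes the least squares coefficient on $I_j(k)$, then
$$a'\{\beta_j(k)-\beta_j^*\}=v(I_j(k))'\mathbf d_k+T_j(k).\tag{5.11}$$

**Lemma 5.5.** *If $k\in\mathcal K$ is random and $m(k)=o_p(n)$, then $T_j(k)=o_p(n^{-1/2})$.*

**Proof.** Condition only on the $z_t$ and the core rows, on the event that $A(\mathcal C_j)\ge cn\mathbb I$. Let $I\subset J$ be the $j$th segments of two members of $\mathcal K$. Then
$$\|v(J)-v(I)\|^2=a'\{A(I)^{-1}-A(J)^{-1}\}a\le\sum_{t\in J\setminus I}\{\mathbf x_t'A(I)^{-1}a\}^2.$$
The rows in this sum are independent of $A(I)$, and $\|A(I)^{-1}a\|\le C/n$. By Assumption 4.2(ii), the sum has $L^{q/2}$ norm at most $C|J\setminus I|/n^2$.

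Passing through the intersection of two segments and using (5.10), we get
$$\sqrt n\,\|T_j(k)-T_j(h)\|_q\le C\{m(k,h)/n\}^{1/2}.$$
By Lemma 5.3, the maximum of $\sqrt n|T_j(k)|$ over $\{m(k)\le bn\}$ has norm at most $C\sqrt b$. Let $b\to0$. ∎

**Proof of Theorem 4.2.** We first show that, uniformly on $\mathcal K$,
$$\Lambda(k)\le O_p(1)\,p\,m(k)/n,\qquad n\{m(k)/n\}^{2\nu+1}\le O_p(1)\{1+D(k)\}.\tag{5.12}$$
Number the observations of a window outward from its threshold, on either side. Given the $z_t$, the variables $\|\mathbf x_t\|^2/p$ are independent with bounded second moments. By the Hájek–Rényi inequality, the largest of their running averages is $O_p(1)$. This is the first bound.

For the second, the density is bounded on the windows, so
$$\sup_{0<y\le\eta}\#\{t:|z_t-\tau_j|\le y\}/(ny)=O_p(1).$$
Hence the $i$th observation lies at distance at least $i/(n\Theta)$ from its threshold, for all $i$, where $\Theta=O_p(1)$. By (4.2), Hoeffding's inequality and a union bound, there is an index $i_0=O_p(1)$ with the following property. For every $i\ge i_0$ within the window, at least $ci/4$ of the observations numbered in $(i/2,i]$ satisfy $|\mathbf x_t'\delta_j|\ge c|z_t-\tau_j|^\nu$. At some threshold, $k$ misallocates the first $i\ge m(k)/l$ observations on one side. Then either $i<i_0$ or $D(k)\ge ci\{i/(n\Theta)\}^{2\nu}$. This proves (5.12).

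(i) Put $s=nu_n^{2\nu+1}\ge1$ and $\omega=m(\hat k)/(nu_n)$. By (4.3), $pu_n\le s^2$ when the variances are equal, and $pu_n\le s$ otherwise. These inequalities, Lemmas 5.2(iii) and 5.4(ii), and the first part of (5.12) give
$$D(\hat k)\le O_p(s)(1+\omega).\tag{5.13}$$
The second part of (5.12) then gives $\omega^{2\nu+1}\le O_p(1)(1+\omega)$, so $\omega=O_p(1)$ if $\nu\ge1$. If $\nu=0$, then $s=1$ and $pu_n\to0$. The same steps give $\omega\le O_p(1)+o_p(1)\omega$, with the same conclusion.

Thus $m(\hat k)=O_p(nu_n)$ and $D(\hat k)=O_p(s)$. Assertion (i) follows because the density is positive at the thresholds.

(ii) With probability as close to one as we wish, $W(\hat k)$ lies in a set of $O(nu_n)$ indices determined by the $z_t$. By (5.9),
$$n\{v(I_j(\hat k))'\mathbf d_{\hat k}\}^2\le Cn^{-1}\|A(W(\hat k))\|\,D(\hat k)=O_p\{(u_n+p/n)s\}.$$
For $\nu=0$ this tends to zero. For $\nu\ge1$ and $p=o(\bar p_n)$, we have $u_n=o(n^{-1/(2\nu+2)})$ and $s=o(n^{1/(2\nu+2)})$. Hence $u_ns\to0$ and $ps/n=o(n^{2/(\nu+1)-1})\to0$. Now use (5.11) and Lemma 5.5.

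(iii) We have $u_n\le(p/n)^c=o(\eta_n)$ and $\eta_n\to0$. By (i), with probability tending to one, the set (2.2) lies in the true $j$th segment and equals $I_j(k)$ for some $k\in\mathcal K$ with $m(k)=o_p(n)$. The first term of (5.11) then vanishes, and Lemma 5.5 bounds the second. ∎

Theorems 4.3 and 4.4 both follow from the next result, in which $u_n$ need not be given by (4.3). It holds equally along subsequences.

**Proposition 5.1.** *Suppose Assumptions* 4.2 *and* 4.3 *hold. Let $u_n$ and $\theta_n$ be positive and tend to zero, with $s=nu_n\theta_n^2\to\infty$. Suppose that $pu_n=s^2$ if $\sigma_1=\sigma_2$, and that $pu_n=s$ otherwise. Assume also:*

(a) *$g(u_ny)/\theta_n\to\psi(y)$ locally uniformly, where $|\psi(y)|=\kappa|y|^\nu$, $\kappa>0$ and $\nu\ge1$;*

(b) *$\liminf_n\inf\{|g(y)|/\theta_n:Ru_n\le|y|\le\eta\}\to\infty$ as $R\to\infty$.*

*Then $(\hat\tau-\tau)/u_n\xrightarrow{d}\xi$, with $\xi$ as in* (4.4), *and* (4.5) *holds with remainder $o_p(u_n\theta_n+n^{-1/2})$.*

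**Proof.** Put $N=nfu_n$, which tends to infinity, and let $k(y)=k^0+\lfloor Ny\rfloor$ and $\hat y=(\hat k-k^0)/N$. By the law of large numbers,
$$z_{k(y)}-\tau=u_n\{y+o_p(1)\}\tag{5.14}$$
uniformly for bounded $y$.

*Step 1: tightness.* The derivation of (5.13) did not use (4.2), and it applies to the present $u_n$ and $s$. For fixed $R$, with probability tending to one, at most $2RN$ observations lie within $Ru_n$ of $\tau$ on each side. If $|\hat y|\ge4R$, at least half of the misallocated observations are farther away. In that case
$$D(\hat k)/s\ge\tfrac12f|\hat y|\inf\{g(y)^2/\theta_n^2:Ru_n\le|y|\le\eta\}.$$
Since $\omega=f|\hat y|$, comparison with (5.13) and condition (b) give $\hat y=O_p(1)$.

*Step 2: the drift.* Fix $R$ and let $|y|\le R$. The rows between $k(-R)$ and $k(R)$ form a set $W_R$ with $\|A(W_R)\|=o_p(n)$, by (5.9). Hence $A(I_j(k(y)))/n=\Sigma_j+o_p(1)$ in operator norm, and $\|P_k\mathbf d_k\|^2=o_p(1)D(k)$ for $k=k(y)$. Together with (a) and (5.14), this gives
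$$\|r_{k(y)}\|^2/s=f\kappa^2|y|^{2\nu+1}/(2\nu+1)+o_p(1).\tag{5.15}$$

Given the $z_t$, the variables $\mathbf x_t'\Sigma_j^{-1}\mathbf x_t/p$, $t\in W_R$, are independent. Their variances are bounded and their means tend uniformly to $\lambda_j$. For $-R\le y_1<y_2\le R$, it follows that
$$\sum_{k(y_1)<t\le k(y_2)}\mathbf x_t'A(I_j(k(y)))^{-1}\mathbf x_t=pu_n\{f\lambda_j(y_2-y_1)+o_p(1)\}.\tag{5.16}$$
Both (5.15) and (5.16) hold uniformly in their arguments.

On this range $D=O_p(s)$ and $\Lambda=O_p(pu_n)$. Lemma 5.4(i) therefore gives, uniformly,
$$r_{k(y)}'e=O_p(s^{3/4}),\qquad Q(k(y))=O_p(\sqrt{pu_n}).\tag{5.17}$$

Let $Z_n(y)=\{S(k^0)-S(k(y))\}/s$. If $\sigma_1\ne\sigma_2$, then (5.1), (5.4) and (5.15)–(5.17) show that $Z_n$ converges locally uniformly in probability to
$$f(\sigma_2^2-\sigma_1^2)\{\lambda_1\max(y,0)+\lambda_2\min(y,0)\}-f\kappa^2|y|^{2\nu+1}/(2\nu+1).\tag{5.18}$$
The unique maximizer of this function is $\xi$.

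*Step 3: equal variances.* Here $\gamma=0$ and $pu_n=s^2$, and we need the limit of $Q(k(y))/s$. Let $k=k(y_1)<h=k(y_2)$ and $W=(k,h]$. Then $P_h-P_k=L_1-L_2$, where
$$L_1=H(I_1(h))-H(I_1(k)),\qquad L_2=H(I_2(k))-H(I_2(h)).$$
Projections with disjoint supports have product zero, so
$$\operatorname{tr}(L_1L_2)=\operatorname{tr}\{A(I_1(h))^{-1}A(W)A(I_2(k))^{-1}A(W)\}.$$
This is nonnegative and at most $Cn^{-1}\|A(W)\|\Lambda(k,h)=o_p(s^2)$. By (5.3) and (5.16),
$$\|P_h-P_k\|_F^2/s^2\xrightarrow{p}2f(\lambda_1+\lambda_2)(y_2-y_1).\tag{5.19}$$

Each $L_i$ has trace zero, and its diagonal entries can be positive only on $W$. Their absolute values therefore sum to at most $C\Lambda(k,h)=O_p(s^2)$. By (5.9) the entries are uniformly $o_p(1)$. So their squares sum to $o_p(s^2)$, and the diagonal contributes $o_p(s)$ to $Q(h)-Q(k)$.

We use the following form of de Jong's (1987) theorem. If the $L_n$ are symmetric with zero diagonal, $\|L_n\|\to0$ and $2\|L_n\|_F^2\to v$, then $\epsilon'L_n\epsilon\xrightarrow{d}N(0,v)$. A fixed linear combination of the matrices $(P_{k(y)}-P_{k^0})/s$ has operator norm $O(1/s)$, even after its diagonal is removed. Its limiting Frobenius norm is determined by (5.19) and polarization. Applying the theorem given $X$, we find that the finite-dimensional distributions of $Q(k(y))/s$ converge to those of $2\sigma^2\{f(\lambda_1+\lambda_2)\}^{1/2}B(y)$.

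For tightness, divide $[-R,R]$ into intervals of length $b$. With probability tending to one, $\Lambda\le Cbs^2$ across each of them. By (5.10) and Lemmas 5.2(ii) and 5.3, the oscillation of $Q/s$ on each interval has conditional $L^q$ norm at most $C\sqrt b$. The largest oscillation then has $q$th moment at most $Cb^{q/2-1}$, which tends to zero with $b$. Thus $Z_n$ converges weakly, uniformly on compact sets, to
$$2\sigma^2\{f(\lambda_1+\lambda_2)\}^{1/2}B(y)-f\kappa^2|y|^{2\nu+1}/(2\nu+1).\tag{5.20}$$
This process has an almost surely unique maximizer (Kim and Pollard (1990), Lemma 2.6). By Brownian scaling, the maximizer is distributed as $\xi$.

In both cases $\hat y$ is a tight maximizer of $Z_n$, and the limit (5.18) or (5.20) is continuous with a unique maximizer. The argmax theorem (Kim and Pollard (1990), Theorem 2.7) and (5.14) give $(\hat\tau-\tau)/u_n\xrightarrow{d}\xi$.

*Step 4: the coefficients.* Let $0\le y\le R$, $k=k(y)$, $W=(k^0,k]$ and $A_0=A(I_1(k^0))$. The vector $\mathbf d_k$ has entries $g(z_t-\tau)$ on $W$ and vanishes elsewhere. So the first term of (5.11) is zero for $j=2$. For $j=1$ it equals
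$$a'\{A_0+A(W)\}^{-1}X(W)'\mathbf d_k=\mathbf v'\{\mathbb I+X(W)A_0^{-1}X(W)'\}^{-1}\mathbf d_k,\qquad\mathbf v=X(W)A_0^{-1}a.$$

Condition on the $z_t$ and the rows of the first true segment, on the event $A_0\ge cn\mathbb I$. The entries $\mathbf x_t'A_0^{-1}a$ of $\mathbf v$ are then independent, with second moments $O(n^{-2})$. By (5.2) and the continuity of $M$, their means are uniformly $n^{-1}\{a'\Sigma_1^{-1}\bar{\mathbf x}+o_p(1)\}$. It follows that $\|\mathbf v\|\|\mathbf d_k\|=O_p(N\theta_n/n)=O_p(u_n\theta_n)$.

Since $\|X(W)A_0^{-1}X(W)'\|=o_p(1)$, the last display is $\mathbf v'\mathbf d_k+o_p(u_n\theta_n)$. By Kolmogorov's inequality, $\mathbf v'\mathbf d_k$ differs from its conditional mean by $O_p(\sqrt N\theta_n/n)=o_p(u_n\theta_n)$, uniformly in $y$. Hence, uniformly for $0\le y\le R$,
$$v(I_1(k))'\mathbf d_k=fu_n\theta_n\Big\{a'\Sigma_1^{-1}\bar{\mathbf x}\int_0^y\psi+o_p(1)\Big\}.$$

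For $y<0$ the segments exchange roles, and $\mathbf d_k$ has entries $-g(z_t-\tau)$. This gives the same formula for $j=2$, with $\Sigma_2$ in place of $\Sigma_1$. Set $y=\hat y$ and use (a), (5.11), (5.14) and Lemma 5.5. ∎

**Proof of Theorem 4.3.** (i) When $p/n^{1/(2\nu+1)}\to\infty$, the maximum in (4.3) is eventually attained by its second term, and $nu_n^{2\nu+1}\to\infty$. By continuity, $g$ has constant sign on each side of 0 near 0. So Proposition 5.1 applies with $\theta_n=u_n^\nu$.

(ii) Sufficiency is Theorem 4.2(ii). Otherwise pass to a subsequence along which $p\ge c\bar p_n$. Part (i) applies there, and $\sqrt n\,u_n^{\nu+1}\ge c$.

Take $a=\bar{\mathbf x}/\|\bar{\mathbf x}\|$. Since $\|\bar{\mathbf x}\|\ge1$ and $\|\Sigma_j\|\le C$, we have $a'\Sigma_j^{-1}\bar{\mathbf x}\ge c$. By (4.5),
$$\max_j|a'(\hat\beta_j-\beta_j^*)|\ge c|\hat\tau-\tau|^{\nu+1}-o_p(u_n^{\nu+1}).$$
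Now $\xi\ne0$ almost surely, because $B(y)-|y|^{2\nu+1}$ takes positive values near 0. So (2.1) fails. If $p/\bar p_n\to\infty$, then $\sqrt n\,u_n^{\nu+1}\to\infty$, while $a'(\beta_j^*-\beta_j)=O_p(n^{-1/2})$. This gives the last assertion. ∎

**Proof of Theorem 4.4.** Put $u_n=p^{-1/4}$ and $\theta_n^2=p^{5/8}/n$. Both tend to zero, $s=nu_n\theta_n^2=p^{3/8}\to\infty$, and $pu_n=s^2$.

Choose $n_2<n_3<\cdots$ so sparse that the intervals $[u_{n_i}/i,\ iu_{n_i}]$ are disjoint, lie in $(0,1)$ and decrease to zero, and that the same holds for the intervals $[\theta_{n_i}/i^2,\ i^2\theta_{n_i}]$. Define
$$g(y)=\theta_{n_i}(y/u_{n_i})^2\qquad\text{for } u_{n_i}/i\le y\le iu_{n_i}.$$
Extend $g$ to an even continuous function, strictly increasing on $[0,1]$, with $g(0)=0$.

Every interval with endpoint 0 contains a subinterval on which $g$ is a nonzero multiple of $y^2$. So $1$, $z$ and $g(z)$ are linearly independent on it. The matrices (4.1) are therefore block diagonal, with one fixed positive definite block and one fixed positive multiple of the identity. The other requirements of Assumptions 4.2 and 4.3 are immediate, with $\lambda_1=\lambda_2=2$.

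Along $(n_i)$, conditions (a) and (b) of Proposition 5.1 hold with $\psi(y)=y^2$, by the construction and the monotonicity of $g$. Finally, $\sqrt n\,u_n\theta_n=p^{1/16}\to\infty$. So (2.1) fails for $a=\bar{\mathbf x}/\|\bar{\mathbf x}\|$, as in the preceding proof. ∎

## 6. Concluding Remarks

With few regressors, the practice recommended by LWZ needs less than their assumptions. Under Assumption 4.1 the threshold estimates may converge very slowly, but the total squared discrepancy of the misallocated observations stays bounded in probability. Only a neutral atom lets those observations affect the coefficients to first order.

With many regressors, bounding the number of segments does not by itself avoid a curse of dimensionality. At a continuous join, moving the threshold lets the fit absorb noise at little cost, and the coefficients inherit the displacement. For finite order of contact the trimmed estimate removes this effect without knowledge of $\nu$ or the variances. The width in (2.2) was chosen for that asymptotic purpose, and we have not studied its choice in small samples.

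Our results have several limits. For growing $p$ the number of thresholds is taken as known. Necessity of the critical dimension is proved only for one threshold with a gap depending on $z$ alone. Orders of contact between 0 and 1 are covered by the case $\nu=1$ of Theorem 4.2, with no claim of sharpness. Finally, independence of the errors and the design excludes threshold autoregressions.
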